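# A Linear Errors-in-Variables Model with Dependent Replicates and Skewed Measurement Errors

Claude

*Autonomous unpublished manuscript*

*Abstract:* Moment correction requires uncorrelated replicate errors, and phase function estimation requires symmetric errors. The estimator of Nghiem and Potgieter (2023) combines the two methods and inherits both requirements. This paper asks what can be estimated when both fail. Each error is taken to be the sum of two parts of unknown distribution. One is conditionally centered, but may be skewed and may depend on the true covariates. The other is symmetric, but may be shared by the replicates and the outcome. We show that one derivative of the joint phase function is unaffected by either part. It yields a closed-form generalized method of moments (GMM) estimator, which is asymptotically normal under a rank condition. The main result is that the asymptotic covariance of this estimator is the exact local minimax bound for the model, and that the rank condition is necessary for locally uniform root-$n$ estimation. As the measurement error shrinks, the efficiency relative to least squares on the true covariate tends to an index of asymmetry. This index equals one for every smooth decreasing density on a half-line.

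## 1. Introduction

Replicate measurements are the usual defense against covariate measurement error, but they only reveal errors that do not repeat. In dietary studies, biomarker data show that a participant who misreports on one recall tends to do so on the next (Kipnis et al., 2003). Such a shared error cancels from all differences between replicates and is mistaken for part of the true covariate. Methods based on error symmetry can tolerate it. They cannot tolerate day-to-day variation in intake that is skewed, or that is larger for people who consume more.

Existing methods address these features one at a time. The cumulant approach of Geary (1942) needs no replicates, but takes the errors to be independent of the covariates and of each other. For errors that are independent of the covariates and either mutually independent or jointly normal, Reiersøl (1950) and Ben-Moshe (2021) characterize identification. The latter also builds an estimator from second derivatives of the log characteristic function. Bickel and Ritov (1987) obtain efficient estimators under normal errors, and Lewbel et al. (2024) allow a shared non-normal factor when all latent variables are independent. Errors that depend on the covariate are allowed by Hu and Schennach (2008), provided the measurements are conditionally independent. The work closest to ours uses symmetry. Lewbel (1997) shows that the centered square of the surrogate is an instrument when its error is symmetric, and Nghiem et al. (2020) estimate the coefficients by matching phase functions. Nghiem and Potgieter (2023) stack the phase function equations with those of moment correction.

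Stacking two sets of equations requires both sets of assumptions. The construction of Lewbel et al. (2023) requires only one of two sets to hold. This paper considers a model in which neither holds, and obtains three results. First, even functions of the differences between subjects remain valid instruments. Second, these instruments exhaust the information in the model, so that optimal weighting attains the local minimax variance. Third, the cost of the weaker assumptions can be computed in the limit of small measurement error. The cost is zero for the half-normal covariates used by Nghiem and Potgieter (2023), whereas a single quadratic instrument has efficiency about $0.35$ for a half-normal covariate. To our knowledge, neither identification nor an efficiency bound was previously available for this error structure.

Section 2 sets out the model and the estimating equations. Section 3 presents the estimator and the minimax bound. Section 4 evaluates the cost of the weaker assumptions, and Section 5 concludes. Proofs are in the Supplementary Materials.

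## 2. Dependent replicates and the phase function

### 2.1 Model formulation

For $j=1,\ldots,n$, we observe $O_j=(y_j,W_{j1},\ldots,W_{jm})$, consisting of an outcome and $m\ge2$ replicates of a covariate $X_j\in\mathbb R^p$, where

$$
y_j=\gamma_0+X_j^\top\beta_0+\varepsilon_j+T_{j0},\qquad W_{jk}=X_j+U_{jk}+T_{jk}. \tag{2.1}
$$

The parameter is $\theta_0=(\beta_0^\top,\gamma_0)^\top$. We write $\tilde X=(X^\top,1)^\top$ and $\Sigma_x=\mathrm{Var}(X)$. A subscript "$-$" stacks replicates $2,\ldots,m$, as in $W_{j-}=(W_{j2},\ldots,W_{jm})$. A prime on a random vector denotes an independent copy. A law is called *exchangeable* if it is unchanged by relabeling the replicates.

The characteristic function of $X$ is $\phi_X$. When it has no real zeros, we write the phase function $\phi_X/|\phi_X|$ as $\exp(i\vartheta_X)$, with $\vartheta_X$ continuous and $\vartheta_X(0)=0$.

**Condition 1.** The vectors $L_j=(X_j,\varepsilon_j,U_{j1},\ldots,U_{jm})$ are independent and identically distributed (iid). Their law is exchangeable, has finite second moments, and satisfies $\mathrm E(\varepsilon\mid X,U_-)=0$ and $\mathrm E(U_1\mid X,U_-)=0$.

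These errors may be skewed, and their scale and shape may depend on $X$. They may also follow subject-specific distributions that are drawn at random.

**Condition 2.** The vectors $T_j=(T_{j0},T_{j1},\ldots,T_{jm})$ are independent of each other and of $(L_1,\ldots,L_n)$. Each has an exchangeable law with finite second moments, possibly depending on $j$, and $-T_j$ has the same law as $T_j$.

The coordinates of $T_j$ may be dependent. Examples include a person-specific bias $T_{j1}=\cdots=T_{jm}$ and a bias correlated with the outcome. The heteroscedastic errors of Nghiem and Potgieter (2023) are the case in which $U_{jk}=0$ and the $T_{jk}$ are independent. An error-free covariate can be included as a coordinate of $X$ with zero errors.

Symmetry cannot be dropped, even for a single law. Let $p=1$, and let $F$ be any centered asymmetric law with finite variance and a zero-free characteristic function. Suppose a shared error $S\sim F$ were permitted. Take $X\sim F$ independent of $S$, with $y=2X$ and $W_k=X+S$. The same data follow (2.1) with covariate $X+S$, slope $1$, $\varepsilon=X-S$ and no measurement error, because $\mathrm E(X-S\mid X+S)=0$.

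**Condition 3.** For some $r\in(1,2]$, $\sup_j\mathrm E\|O_j\|^{2r}<\infty$.

This allows, for example, Student's $t$ errors with $2.5$ degrees of freedom.

### 2.2 Moment correction and phase function matching

Neither existing method is valid under (2.1). With iid data, the moment-corrected slope converges to

$$
\{\Sigma_x+\mathrm{Cov}(T_{j1},T_{j2})\}^{-1}\{\Sigma_x\beta_0+\mathrm{Cov}(T_{j1},T_{j0})\}
$$

whenever the inverse exists. Phase function matching requires the errors to leave the phases of the outcome and the surrogates unchanged. This generally fails when $\varepsilon$ or $U$ is skewed or depends on $X$.

### 2.3 Pairwise estimating equations

Let $D_{jl}=W_{j-}-W_{l-}$.

**Lemma 1.** *Assume Conditions 1 and 2. For $j\ne l$ and every bounded measurable even function $K$,*

$$
\mathrm E\{(\varepsilon_j+T_{j0})K(D_{jl})\}=0,\qquad \mathrm E\{(U_{j1}+T_{j1})K(D_{jl})\}=0 .
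$$

The proof is in Section S1. For $p=1$ and $m=2$, the unbounded choice $K(d)=d^2$ corresponds to the instrument of Lewbel (1997), computed from the other replicate. We use all cosines instead.

For $o=(y,w_1,\ldots,w_m)$, put $e_\theta(o)=y-\gamma-w_1^\top\beta$. For $t=(t_2,\ldots,t_m)\in\mathbb R^{(m-1)p}$, define

$$
g_\theta(o,o')(t)=\operatorname{ave}\big[\{e_\theta(o)+e_\theta(o')\}\cos\{t^\top(w_--w'_-)\}\big]. \tag{2.2}
$$

The average is over the $m!$ relabelings of the replicates, each applied to both $o$ and $o'$. By Lemma 1, $\mathrm E\,g_{\theta_0}(O_j,O_l)=0$.

These equations describe the joint phase function. If the data are iid and $\phi_O$ has no real zeros, then

$$
\mathrm E\,g_\theta(O,O')(t)=2|\phi_{W_-}(t)|^2\big\{(\partial_0\vartheta_O-\beta^\top\nabla_1\vartheta_O)(0,0,t)-\gamma\big\},
$$

where $\partial_0$ and $\nabla_1$ act on the frequencies of $y$ and $W_1$.

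Fix a probability measure $\omega$ with full support on $\mathbb R^{(m-1)p}$, such as the standard normal law. We regard $g_\theta(o,o')$ as an element of the real Hilbert space $\mathcal H=L^2(\omega)$. Define

$$
S_n(\theta)=\frac1{n(n-1)}\sum_{j\ne l}g_\theta(O_j,O_l)=S_n(0)-\hat B\theta .
$$

Here $\hat B:\mathbb R^{p+1}\to\mathcal H$ is linear. Let $B_n=\mathrm E\hat B$, written $B$ for iid data, and let an asterisk denote the adjoint.

**Condition 4.** The smallest eigenvalue of $B_n^*B_n$ is bounded away from zero for large $n$.

For iid data this says that $B$ is one-to-one. It then identifies $\theta_0$, since $\mathrm E S_n(\theta)=B(\theta_0-\theta)$. If, in addition, the $U_k$ are jointly independent of $X$ and $\phi_{W_-}$ has no real zeros, Section S1 gives

$$
B(t)=2|\phi_{W_-}(t)|^2\,\big(\nabla\vartheta_X(t_+)^\top,\ 1\big),\qquad t_+=t_2+\cdots+t_m . \tag{2.3}
$$

Condition 4 then says that no directional derivative of $\vartheta_X$ is constant. For $p=1$, this means exactly that $X$ is asymmetric. If $X$ is symmetric in this setting, $X-\mathrm EX$ can be absorbed into $T$, and the slope is not identified.

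## 3. An efficient GMM estimator

### 3.1 Generalized method of moments

We weight the equations by a regularized inverse covariance operator, following Carrasco and Florens (2000). Let $\hat\theta_{\rm in}$ minimize $\|S_n(\theta)\|$, and set

$$
\hat\xi_j=\frac2{n-1}\sum_{l\ne j}g_{\hat\theta_{\rm in}}(O_j,O_l),\qquad
\hat\Omega=\frac1n\sum_{j=1}^n\hat\xi_j\otimes\hat\xi_j,\qquad
\hat M=(\hat\Omega+\alpha_n I)^{-1}.
$$

The GMM estimator minimizes $\langle S_n(\theta),\hat MS_n(\theta)\rangle$. With $\hat A=\hat M\hat B(\hat B^*\hat M\hat B)^{-1}$, the estimator and its estimated asymptotic covariance are

$$
\hat\theta=\hat A^*S_n(0),\qquad \hat V=\hat A^*\hat\Omega\hat A .
$$

Since $\hat\Omega$ has rank at most $n$, computing them is a problem in finite-dimensional linear algebra.

For iid data, let $\xi(o)=2\,\mathrm E\,g_{\theta_0}(o,O')$ and define

$$
\mathcal V(c)=\inf\big\{\mathrm E\langle a,\xi(O)\rangle^2:\ a\in\mathcal H,\ B^*a=c\big\},\qquad c\in\mathbb R^{p+1}. \tag{3.1}
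$$

**Theorem 1.** *Assume Conditions 1–4, and let $\alpha_n\in(0,1]$ satisfy $n^{1-1/r}\alpha_n^3\to\infty$.*

*(a) There is a bounded sequence of nonrandom matrices $V_n$ such that $\hat V-V_n\to0$ in probability, and the bounded Lipschitz distance between the law of $n^{1/2}(\hat\theta-\theta_0)$ and $N(0,V_n)$ tends to zero.*

*(b) If the $T_j$ are identically distributed and $\alpha_n\to0$, then $V_n\to V$, where $c^\top Vc=\mathcal V(c)$ for every $c$.*

The proof is in Section S2. The choice $\alpha_n=1/\log n$ is allowed for every $r$.

### 3.2 The local minimax bound

The equations (2.2) involve the joint phase function only near one subspace, and they do not restrict the modulus. One might therefore expect further information elsewhere in the distribution. Our main result shows that, to first order, there is none.

Let $\mathcal P$ be the set of pairs $(P,\theta)$ such that $P$ is the law of one observation from (2.1), with parameter $\theta$, under Conditions 1 and 2. Let $\mathcal N_\delta\subset\mathcal P$ consist of the pairs with $d_2(P,P_0)+\|\theta-\theta_0\|<\delta$, where $d_2$ is the quadratic Wasserstein distance. Let the loss $\ell\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. For $c\in\mathbb R^{p+1}$, define

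$$
\mathcal R_n(\delta)=\inf_{\hat c}\ \sup_{(P,\theta)\in\mathcal N_\delta}\mathrm E_P\,\ell\{n^{1/2}(\hat c-c^\top\theta)\},
$$

where the infimum is over all estimators based on $n$ iid observations.

**Theorem 2.** *Let $(P_0,\theta_0)\in\mathcal P$. Assume that $P_0$ has finite fourth moments and a characteristic function without real zeros. Compute $B$ and $\mathcal V$ at $(P_0,\theta_0)$, and let $Z\sim N(0,1)$.*

*(a) If $B$ is one-to-one, then*

$$
\lim_{\delta\downarrow0}\liminf_{n\to\infty}\mathcal R_n(\delta)
=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathcal R_n(\delta)
=\mathrm E\,\ell\{\mathcal V(c)^{1/2}Z\}.
$$

*(b) If $Bv=0$ for some $v$ with $c^\top v\ne0$, then $\mathcal R_n(\delta)\to\sup\ell$ for every $\delta>0$.*

*If $P_0$ has a density, both statements remain true when $\mathcal N_\delta$ is further restricted to laws within total variation distance $\delta$ of $P_0$.*

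Thus the covariance in Theorem 1(b) is the local minimax bound, whether or not shared or skewed errors are actually present. In particular, under these assumptions it does not depend on $\omega$. Part (b) shows that no other method can dispense with Condition 4.

The proof is in Section S3. Its main task is to realize the least favorable direction within the latent model. We smooth this direction and deconvolve $P_0$ from it. The even part of the result is a change in the law of $T$. The odd part is shown to be a change in the law of $L$ that preserves Condition 1.

## 4. The cost of the weaker assumptions

We now ask what is lost by allowing for (2.1) when the errors are in fact classical. For $u\in\mathbb R^p$, let $\psi_u(x)=\mathrm E\cos\{u^\top(x-X')\}$. Let $\mathcal G$ be the closed linear span of the variables $\psi_u(X)$ in $L^2$, and let $\Pi$ be the projection onto $\mathcal G$. The space $\mathcal G$ contains the constants. Projecting coordinatewise, define

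$$
\Sigma_{\rm ph}(X)=\mathrm{Var}(\Pi X)\preceq\Sigma_x .
$$

**Theorem 3.** *Assume Condition 1, with $X$, $\varepsilon$ and $(U_1,\ldots,U_m)$ independent. Let $T=0$ and $W_k=X+\sigma U_k$, and write $\mathcal V_\sigma$ for (3.1). If $\Sigma_{\rm ph}(X)$ is nonsingular and $c=(c_\beta^\top,0)^\top$, then*

$$
\inf_{\sigma\ge0}\mathcal V_\sigma(c)=\lim_{\sigma\to0}\mathcal V_\sigma(c)=\mathrm{Var}(\varepsilon)\,c_\beta^\top\Sigma_{\rm ph}(X)^{-1}c_\beta .
$$

Least squares on the true covariates has asymptotic slope covariance $\mathrm{Var}(\varepsilon)\Sigma_x^{-1}$. For $p=1$, the limiting relative efficiency is therefore

$$
\mathrm{eff}(X)=\Sigma_{\rm ph}(X)/\mathrm{Var}(X)\in[0,1].
$$

This quantity is unchanged by nonsingular affine transformations of $X$. It also addresses the request of Nghiem and Potgieter (2023, Section 6) for a way to measure the asymmetry of a covariate observed with symmetric error.

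**Theorem 4.** *Let all variables have finite second moments.*

*(a) Let $p=1$. If $\phi_X$ has no real zeros, then $\Sigma_{\rm ph}(X)=0$ if and only if $X$ is symmetric about its mean. For any $X$ and any independent $S$ symmetric about zero, $\Sigma_{\rm ph}(X+S)\le\Sigma_{\rm ph}(X)$.*

*(b) Suppose each coordinate of $X$ is positive, with a nonincreasing, continuously differentiable density on $(0,\infty)$. Then $\Sigma_{\rm ph}(X)=\Sigma_x$, whatever the dependence between the coordinates.*

*(c) If $X$ is gamma with shape $k\le6$, then $\mathrm{eff}(X)=\min(1,2/k)$. If $k>6$, then $2/(k+3)\le\mathrm{eff}(X)\le2/k$.*

The proofs are in Sections S4 and S5. Part (b) covers half-normal marginals joined by a Gaussian copula, as in Settings I and II of Nghiem and Potgieter (2023). For comparison, the quadratic instrument alone has efficiency $\mathrm{corr}^2\{X,(X-\mathrm EX)^2\}$ at $\sigma=0$. This equals $0.5$ for an exponential covariate and about $0.35$ for a half-normal one, while $\mathrm{eff}(X)=1$ for both.

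## 5. Conclusion

The coefficients of a linear errors-in-variables model can be estimated at the root-$n$ rate when the replicate errors are both dependent and skewed, provided the shared part is symmetric and Condition 4 holds. One family of pairwise equations contains all the first-order information in this model. For an important class of skewed covariates, the cost of the added generality vanishes with the measurement error.

Several questions remain. Our results are asymptotic, and we have not studied finite-sample performance or the practical choice of $\alpha_n$. Theorem 2 treats every covariate as possibly mismeasured, and knowing that some are error-free may lower the bound. Finally, the model excludes reporting bias whose mean depends on the true covariate, which biomarker studies also find.

# Supplementary Materials

## S1. Proof of Lemma 1

The two parts of the error vanish for different reasons. The vector $D_{jl}$ is a function of $(X_j,U_{j-},L_l,T_j,T_l)$. Given these variables, $\varepsilon_j$ and $U_{j1}$ have mean zero.

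Next write $D_{jl}=\Delta_{jl}+T_{j-}-T_{l-}$. The vector $\Delta_{jl}$ is the difference of two iid vectors, so it is symmetric. By independence, $(\Delta_{jl},T_j,T_l)$ has the same law as its negative. This sign change preserves $K(D_{jl})$ and reverses $T_j$. Hence $\mathrm E\{T_jK(D_{jl})\}=0$. $\square$

By the lemma and exchangeability, for iid data

$$
Bv(t)=2\,\mathrm E\{v^\top\tilde X_j\cos(t^\top D_{jl})\}
=2\,\mathrm{Re}\big\{\mathrm E(v^\top\tilde Xe^{it^\top W_-})\,\overline{\phi_{W_-}(t)}\big\}. \tag{S.1}
$$

In the setting of (2.3), $\mathrm E(Xe^{it^\top W_-})/\phi_{W_-}(t)=-i\nabla\log\phi_X(t_+)$. The real part of this is $\nabla\vartheta_X(t_+)$, which gives (2.3).

## S2. Proof of Theorem 1

We first linearize $S_n$, then control the estimated weights, and finally identify the limiting covariance. Both $g_{\theta_0}(o,o')$ and the derivative of $g_\theta(o,o')$ in $\theta$ have norm at most $C(1+\|o\|+\|o'\|)$. Put

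$$
\xi_{nj}=\frac2{n-1}\sum_{l\ne j}\mathrm E\{g_{\theta_0}(O_j,O_l)\mid O_j\},\qquad
\Omega_n=\frac1n\sum_j\mathrm E(\xi_{nj}\otimes\xi_{nj}).
$$

The $\xi_{nj}$ are independent, are centered by Lemma 1, and have uniformly bounded moments of order $2r$. In the Hoeffding decomposition, the degenerate terms for distinct unordered pairs are orthogonal. Therefore

$$
S_n(\theta_0)=n^{-1}\sum_j\xi_{nj}+O_p(n^{-1}),\qquad \|\hat B-B_n\|=O_p(n^{-1/2}).
$$

Condition 4 now gives $\hat\theta_{\rm in}-\theta_0=(\hat B^*\hat B)^{-1}\hat B^*S_n(\theta_0)=O_p(n^{-1/2})$.

Given $O_j$, the terms $g_{\theta_0}(O_j,O_l)$, $l\neq j$, are independent. Together with the rate for $\hat\theta_{\rm in}$, this gives $n^{-1}\sum_j\|\hat\xi_j-\xi_{nj}\|^2=O_p(n^{-1})$. Independent centered variables $Y_j$ in a Hilbert space satisfy $\mathrm E\|\sum Y_j\|^r\le2^r\sum\mathrm E\|Y_j\|^r$, by symmetrization and Jensen's inequality. Applying this in the Hilbert–Schmidt norm yields

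$$
\|\hat\Omega-\Omega_n\|=O_p(\delta_n),\qquad \delta_n=n^{-(1-1/r)} .
$$

Let $M_n=(\Omega_n+\alpha_nI)^{-1}$, $J_n=B_n^*M_nB_n$, $A_n=M_nB_nJ_n^{-1}$ and $V_n=A_n^*\Omega_nA_n$. Since $\|\Omega_n\|$ is bounded, Condition 4 shows that $J_n^{-1}$ is bounded. The identity $V_n+\alpha_nA_n^*A_n=J_n^{-1}$ then shows that $V_n$ is bounded and that $\|A_n\|=O(\alpha_n^{-1/2})$.

Put $\hat J=\hat B^*\hat M\hat B$. By the resolvent identity, $\hat M\hat B-M_nB_n$ and $\hat J-J_n$ are both $O_p(\delta_n\alpha_n^{-2})$. Hence

$$
\hat A-A_n=\{\hat M\hat B-M_nB_n+A_n(J_n-\hat J)\}\hat J^{-1}=O_p(\delta_n\alpha_n^{-5/2}).
$$

It follows that $\hat V-V_n=O_p(\delta_n\alpha_n^{-3})=o_p(1)$ and

$$
n^{1/2}(\hat\theta-\theta_0)=n^{1/2}\hat A^*S_n(\theta_0)=n^{-1/2}\sum_jA_n^*\xi_{nj}+o_p(1).
$$

Moreover, $n^{-r}\sum_j\mathrm E\|A_n^*\xi_{nj}\|^{2r}=O\{(\delta_n/\alpha_n)^r\}\to0$. Lyapunov's theorem, applied along subsequences on which $V_n$ converges, proves (a).

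For iid data, $\Omega_n=\Omega$ does not depend on $n$, so we index $A$ and $J$ by $\alpha$. The element $A_\alpha c$ minimizes $\langle a,(\Omega+\alpha I)a\rangle$ subject to $B^*a=c$, and the minimum is $c^\top J_\alpha^{-1}c$. Thus

$$
\mathcal V(c)\le c^\top A_\alpha^*\Omega A_\alpha c\le c^\top J_\alpha^{-1}c,\qquad c^\top J_\alpha^{-1}c\downarrow\mathcal V(c)\ \text{ as }\alpha\downarrow0. \tag{S.2}
$$

This proves (b). $\square$

## S3. Proof of Theorem 2

Sections S3.1–S3.3 prove the lower bounds, and Section S3.4 proves the upper bound. By translating $y$, we take $\gamma_0=0$.

All measures below are finite signed measures whose total variations have finite second moments. For a measure $\nu$ on the observation space, define

$$
\Phi_\nu(t)=\int e^{it^\top w_-}\,d\nu,\qquad \Gamma_\nu(t)=\int(y-w_1^\top\beta_0)\,e^{it^\top w_-}\,d\nu .
$$

These transforms satisfy

$$
\Phi_{\nu_1*\nu_2}=\Phi_{\nu_1}\Phi_{\nu_2},\qquad \Gamma_{\nu_1*\nu_2}=\Gamma_{\nu_1}\Phi_{\nu_2}+\Phi_{\nu_1}\Gamma_{\nu_2}. \tag{S.3}
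$$

Call a measure $N$ on the latent space of points $(x,\varepsilon,u_1,\ldots,u_m)$ *admissible* if it is exchangeable and $\int(\varepsilon,u_1)F(x,u_-)\,dN=0$ for every bounded measurable $F$. The admissible probability measures are exactly the laws allowed by Condition 1. They are closed under convolution. Let

$$
\pi(x,\varepsilon,u_1,\ldots,u_m)=(x^\top\beta_0+\varepsilon,\ x+u_1,\ldots,x+u_m),
$$

and write $\pi N$ for the image of $N$. If $N$ is admissible, then $\Gamma_{\pi N}=0$. For a measure $\nu$ on the observation space, $\delta_0\otimes\nu$ denotes the latent measure that sets $x=0$ and gives the remaining coordinates the measure $\nu$. Thus $\pi(\delta_0\otimes\nu)=\nu$.

### S3.1 A decomposition

**Lemma S1.** *Let $\nu$ be exchangeable, with total mass zero and $\mathrm{Re}\,\Gamma_\nu\equiv0$. Then $\nu=\nu_e+\pi N$, where $\nu_e$ is exchangeable and symmetric, $N$ is admissible, and both have total mass zero.*

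**Proof.** Let $\nu_e$ and $\nu_o$ be the even and odd parts of $\nu$ under $o\mapsto-o$. Both are exchangeable and have mass zero. The function $\Gamma_{\nu_e}$ is purely imaginary and $\Gamma_{\nu_o}$ is real. Hence $\Gamma_{\nu_o}=0$, and it remains to represent $\nu_o$ as $\pi N$.

We use the representation of a finitely exchangeable law as a signed mixture of iid laws (Jaynes, 1986). Given $o=(y,w_1,\ldots,w_m)$ and a nonempty set $E\subseteq\{1,\ldots,m\}$, let $F_E$ be the empirical law of $(w_k)_{k\in E}$, with mean $\bar w_E$. By inclusion and exclusion, the uniform law on the relabelings of $(w_1,\ldots,w_m)$ equals

$$
\sum_E c_EF_E^{\otimes m},\qquad c_E=(-1)^{m-|E|}|E|^m/m! .
$$

Let $\Lambda_{E,o}$ be the latent law under which $x=\bar w_E$, $\varepsilon=0$, and the $x+u_k$ are iid from $F_E$. It is admissible and is supported in a ball of radius $C\|o\|$. Therefore

$$
N_1=\int\sum_Ec_E\Lambda_{E,o}\ \nu_o(do)
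$$

is admissible, and $\pi N_1$ has the same $(w_1,\ldots,w_m)$-marginal as $\nu_o$.

Put $\nu_1=\nu_o-\pi N_1$. Its $(w_1,\ldots,w_m)$-marginal vanishes, so $\int w_1F(w_-)\,d\nu_1=0$ for bounded $F$. Also $\Gamma_{\nu_1}=0$, so uniqueness of Fourier transforms gives $\int yF(w_-)\,d\nu_1=0$. Thus $\delta_0\otimes\nu_1$ is admissible. Take $N=N_1+\delta_0\otimes\nu_1$. $\square$

### S3.2 The least favorable direction

We first find a centered $s\in L^2(P_0)$, invariant under relabeling, and a vector $v=(v_\beta^\top,v_\gamma)^\top$ such that

$$
\mathrm E(s\,\xi)=Bv. \tag{S.4}
$$

In case (b), take $s=0$ and the given $v$. In case (a), let $s$ be the element of least norm in the $L^2(P_0)$-closure of $\{\langle a,\xi\rangle:B^*a=c\}$. It is centered and invariant because $\xi$ is. It is orthogonal to $\langle a,\xi\rangle$ whenever $B^*a=0$. Hence $\mathrm E(s\xi)$ lies in $(\ker B^*)^\perp$, which is the range of $B$, and (S.4) follows. For every $a$ with $B^*a=c$, we then have $\mathrm E(s\langle a,\xi\rangle)=c^\top v$. Passing to the limit gives

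$$
c^\top v=\mathrm Es^2=\mathcal V(c)\quad\text{in case (a)}. \tag{S.5}
$$

Fix a representation (2.1) of $O^0\sim P_0$, with latent vectors $L$ and $T$. Define the exchangeable measures

$$
P_s(\cdot)=\mathrm E\{s(O^0)1(O^0\in\cdot)\},\qquad P_v(\cdot)=\mathrm E\{v^\top\tilde X\,1(O^0\in\cdot)\}.
$$

They have finite second moments by the Cauchy–Schwarz inequality. Write $\Phi,\Gamma$ for the transforms of $P_0$, and use the subscripts $s$ and $v$ for those of $P_s$ and $P_v$. Lemma 1, (S.1) and (S.4) give

$$
\mathrm{Re}(\Gamma\bar\Phi)=0,\qquad \mathrm{Re}(\Gamma_s\bar\Phi+\Gamma\bar\Phi_s-\Phi_v\bar\Phi)=0. \tag{S.6}
$$

These identities hold for every $t$, by continuity and the full support of $\omega$.

Choose an even Schwartz probability density on $\mathbb R$ whose Fourier transform has compact support. One such density is the normalized square of the transform of a smooth even bump function. For $h>0$, let $\kappa$ be the law on the observation space of $h$ times a vector with iid coordinates from this density. Put $\dot\kappa=-\partial_y\kappa$. Then $\Phi_\kappa$ is real, and

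$$
\Gamma_\kappa=0,\qquad\Phi_{\dot\kappa}=0,\qquad\Gamma_{\dot\kappa}=\Phi_\kappa. \tag{S.7}
$$

We claim that there is a measure $\nu$ with

$$
P_0*\nu=P_s*\kappa-P_v*\dot\kappa. \tag{S.8}
$$

The right side has an integrable density $f$ with finite second moments, and its Fourier transform $\hat f$ has compact support. Wiener's lemma states that if the transform of a finite measure has no zeros on a compact set, then its reciprocal agrees on that set with the transform of an integrable function (Rudin, 1962, Chapters 6 and 7). Apply it to $\phi=\phi_{O^0}$ on a compact neighborhood of the support of $\hat f$. It shows that $\hat f/\phi$ is the transform of an integrable function, which we take as the density of $\nu$.

Each second derivative of $\hat f/\phi$ is a sum of products of powers of $1/\phi$ and derivatives of $\hat f$ and $\phi$ of order at most two. It is therefore again the transform of an integrable function, so $|\nu|$ has finite second moments. The solution of (S.8) is unique, so $\nu$ is real and exchangeable. Its mass is $\mathrm Es=0$.

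Applying (S.3) and (S.7) to (S.8) gives $\Phi\Phi_\nu=\Phi_s\Phi_\kappa$ and $\Gamma\Phi_\nu+\Phi\Gamma_\nu=(\Gamma_s-\Phi_v)\Phi_\kappa$. Thus

$$
\Gamma_\nu=\Phi_\kappa\Big(\frac{\Gamma_s-\Phi_v}{\Phi}-\frac\Gamma\Phi\,\frac{\Phi_s}\Phi\Big).
$$

The first identity in (S.6) says that $-\Gamma/\Phi=\bar\Gamma/\bar\Phi$. The second then gives

$$
\mathrm{Re}\,\Gamma_\nu=\Phi_\kappa|\Phi|^{-2}\,\mathrm{Re}(\Gamma_s\bar\Phi-\Phi_v\bar\Phi+\bar\Gamma\Phi_s)=0 .
$$

Lemma S1 therefore applies, and $\nu=\nu_e+\pi N$.

### S3.3 A submodel and its information

We add a small amount of noise to $P_0$, so that $N$ and $\nu_e$ become perturbations of probability measures.

Average the measure $\delta_0\otimes(\kappa+|\nu_e|)+|N|$ over all separate sign changes of the blocks $x,\varepsilon,u_1,\ldots,u_m$. Normalize the result to a probability measure $\Lambda$. This measure is admissible and symmetric. For some constant $C$, it satisfies $|N|\le C\Lambda$ and $|\nu_e|\le C\pi\Lambda$. For $\lambda\in(0,1/2)$, put

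$$
\Lambda_0=(1-\lambda)\,\delta_0\otimes\kappa+\lambda\Lambda,\qquad \mu=\pi\Lambda_0=(1-\lambda)\kappa+\lambda\,\pi\Lambda .
$$

For $|\tau|<\lambda/(2C)$, the measure $\Lambda_0+\tau N$ is an admissible probability law, and $\mu+\tau\nu_e$ is a symmetric exchangeable probability law. Draw $L^\dagger=(X^\dagger,\ldots)$ and $T^\dagger$ from these laws, independently of each other and of $(L,T)$. With an independent $\eta_0\sim N(0,h^2)$, set

$$
\eta=\eta_0+\tau(v^\top\tilde X+v_\beta^\top X^\dagger),\qquad
O=O^0+\pi(L^\dagger)+T^\dagger+(\eta,0,\ldots,0).
$$

Then $O$ follows (2.1) with parameter $\theta_0+\tau v$, latent vector $L+L^\dagger$, and symmetric error $T+T^\dagger+(\eta_0,0,\ldots,0)$. Its law $Q_\tau$ therefore satisfies $(Q_\tau,\theta_0+\tau v)\in\mathcal P$.

The laws of $(L,T,L^\dagger,T^\dagger,\eta)$ are differentiable in quadratic mean at $\tau=0$. Indeed, they consist of two bounded linear perturbations and a Gaussian shift with a square-integrable coefficient. The score is

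$$
\frac{dN}{d\Lambda_0}(L^\dagger)+\frac{d\nu_e}{d\mu}(T^\dagger)+\frac{\eta}{h^2}(v^\top\tilde X+v_\beta^\top X^\dagger). \tag{S.9}
$$

Differentiability in quadratic mean passes to the law of a statistic, whose score is the conditional expectation of the original score (Bickel et al., 1993, Proposition A.5.5). Thus $(Q_\tau)$ has a score $\dot l$, equal to the conditional expectation of (S.9) given $O$.

We now work at $\tau=0$. Let $\varphi$ be the law of $(\eta_0,0,\ldots,0)$, and put $\dot\varphi=h^{-2}y\,\varphi=-\partial_y\varphi$. Weighting by the first two terms of (S.9) gives $O$ the signed measure

$$
P_0*(\pi N+\nu_e)*\mu*\varphi=P_s*\kappa*\mu*\varphi-P_v*\kappa*\mu*\dot\varphi .
$$

Here we used (S.8) and $\dot\kappa*\varphi=\kappa*\dot\varphi$. Let $q=(d\kappa/d\mu)(T^\dagger)$. The same signed measure results from weighting by $q\{s(O^0)-h^{-2}\eta\,v^\top\tilde X\}$. Consequently,

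$$
\dot l=\mathrm E\Big[q\,s(O^0)+\frac\eta{h^2}\big\{(1-q)\,v^\top\tilde X+v_\beta^\top X^\dagger\big\}\ \Big|\ O\Big].
$$

We have $\mathrm Eq=1$ and $0\le q\le(1-\lambda)^{-1}$. Hence $\mathrm Eq^2\le(1-\lambda)^{-1}$ and $\mathrm E(1-q)^2\le2\lambda$. Also $\mathrm E\|X^\dagger\|^2=\lambda\int\|x\|^2d\Lambda$. By Jensen's inequality and independence,

$$
\mathrm E\,\dot l^{\,2}\le\mathrm Es^2+C_h\lambda, \tag{S.10}
$$

where $C_h$ does not depend on $\lambda$. To ensure positive information, append an independent $N(\lambda^{1/2}\tau,1)$ variable to each observation. This adds $\lambda$ to the information and cannot increase the minimax risk.

Fix $\delta>0$. Enlarging $C_h$ if necessary, we have $d_2^2(Q_0,P_0)\le C_0h^2+C_h\lambda$, with $C_0$ free of $h$ and $\lambda$. Also $d_2(Q_\tau,Q_0)\to0$ as $\tau\to0$. Choose $h$ small. For all sufficiently small $\lambda$, the submodel then lies in $\mathcal N_\delta$ for $\tau$ near zero. If $P_0$ has a density, the same holds under the total variation restriction, by continuity of translation in $L^1$ and differentiability in quadratic mean.

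We now use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). Suppose a family is differentiable in quadratic mean at zero, with information $\mathcal I>0$. The theorem bounds the limit inferior of the maximal risk for estimating $b\tau$, over any neighborhood of zero, from below by $\mathrm E\,\ell(b\,\mathcal I^{-1/2}Z)$. By (S.10),

$$
\liminf_{n\to\infty}\mathcal R_n(\delta)\ge\mathrm E\,\ell\big[c^\top v\,\{\mathrm Es^2+(C_h+1)\lambda\}^{-1/2}Z\big].
$$

Let $\lambda\downarrow0$. In case (a), equation (S.5) gives the lower bound $\mathrm E\,\ell\{\mathcal V(c)^{1/2}Z\}$. In case (b), $s=0$ and the bound is $\sup\ell$, which proves (b).

### S3.4 The upper bound

Fix $\alpha>0$ and compute $A=A_\alpha$ at $P_0$, so that $A^*B=I$. Let $\bar\theta=(A^*\hat B)^{-1}A^*S_n(0)$, with $\bar\theta=0$ if the inverse does not exist. When it exists, $\bar\theta-\theta=(A^*\hat B)^{-1}A^*S_n(\theta)$.

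For $(P,\theta)\in\mathcal N_\delta$, take iid pairs $(O_j,O_j^0)$ with marginals $P$ and $P_0$ and $\mathrm E\|O_j-O_j^0\|^2<\delta^2$. Since $|\cos a-\cos b|\le\min(2,|a-b|)$ and $\|O^0\|^2$ is integrable,

$$
\mathrm E\|g_\theta(O_1,O_2)-g_{\theta_0}(O_1^0,O_2^0)\|^2\le\epsilon(\delta),
$$

where $\epsilon(\delta)\to0$ as $\delta\to0$, uniformly over the neighborhood. The same bound holds for the derivatives in $\theta$. Both kernels are centered by Lemma 1. Writing a superscript $0$ for statistics computed from the $O_j^0$, the Hoeffding decomposition and Jensen's inequality give

$$
n\,\mathrm E\|S_n(\theta)-S_n^0(\theta_0)\|^2\le2\epsilon(\delta),\qquad \mathrm E\|\hat B-\hat B^0\|^2\le\epsilon(\delta).
$$

Therefore $n^{1/2}(\bar\theta-\theta)-n^{1/2}A^*S_n^0(\theta_0)$ tends to zero in probability, uniformly over $\mathcal N_\delta$, as $n\to\infty$ and then $\delta\to0$. The subtracted term converges in law to $N(0,A^*\Omega A)$. Since $\ell$ is bounded and uniformly continuous,

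$$
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathcal R_n(\delta)\le\mathrm E\,\ell\{(c^\top A^*\Omega Ac)^{1/2}Z\}.
$$

Letting $\alpha\downarrow0$ and using (S.2) completes the proof. $\square$

## S4. Proof of Theorem 3

We obtain a lower bound by conditioning on $(X,\varepsilon)$, and then show that it is attained in the limit. For $a\in\mathcal H$, put

$$
G_a=2\int a(t)\,|\phi_{U_-}(\sigma t)|^2\,\psi_{t_+}(X)\,\omega(dt)\in\mathcal G .
$$

Independence, Condition 1 and (S.1) give

$$
\mathrm E(\langle a,\xi\rangle\mid X,\varepsilon)=\varepsilon G_a,\qquad B^*a=\mathrm E(\tilde XG_a).
$$

Therefore

$$
\mathcal V_\sigma(c)\ge\mathrm{Var}(\varepsilon)\,\min\{\mathrm EG^2:\ G\in\mathcal G,\ \mathrm EG=0,\ \mathrm E(XG)=c_\beta\}.
$$

For centered $G\in\mathcal G$, we have $\mathrm E(XG)=\mathrm E\{(\Pi X-\mathrm EX)G\}$. The minimum is thus $c_\beta^\top\Sigma_{\rm ph}(X)^{-1}c_\beta$.

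At $\sigma=0$, we have $\langle a,\xi\rangle=\varepsilon G_a$ exactly. The $G_a$ are then dense in $\mathcal G$. Indeed, a variable orthogonal to all of them is orthogonal to $\psi_{t_+}(X)$ for $\omega$-almost every $t$, and hence for every $t$ by continuity. A dense subspace remains dense after finitely many consistent continuous linear constraints are imposed. The lower bound is therefore equal to $\mathcal V_0(c)$.

Nonsingularity of $\Sigma_{\rm ph}(X)$ makes $B$ one-to-one at $\sigma=0$. Both $B$ and $\Omega$ are norm-continuous in $\sigma$, by dominated convergence. By (S.2), $\limsup_{\sigma\to0}\mathcal V_\sigma(c)$ is at most the value of $c^\top J_\alpha^{-1}c$ at $\sigma=0$. This value decreases to $\mathcal V_0(c)$ as $\alpha\downarrow0$. $\square$

## S5. Proof of Theorem 4

### S5.1 Proof of part (a)

We have $\mathrm{Cov}\{X,\psi_u(X)\}=|\phi_X(u)|^2\{\vartheta_X'(u)-\mathrm EX\}$. This vanishes for all $u$ exactly when $X-\mathrm EX$ has a real characteristic function.

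Next let $W=X+S$, and let $G$ be a finite linear combination of the variables $\mathrm E[\cos\{u(W-W')\}\mid W]$. The argument of Lemma 1 gives $\mathrm E(SG)=0$. The variable $\bar G=\mathrm E(G\mid X)$ is a linear combination of the $|\phi_S(u)|^2\psi_u(X)$, so it belongs to $\mathcal G$. Hence

$$
\mathrm{Cov}(W,G)^2=\mathrm{Cov}(X,\bar G)^2\le\Sigma_{\rm ph}(X)\,\mathrm{Var}(\bar G)\le\Sigma_{\rm ph}(X)\,\mathrm{Var}(G).
$$

Maximizing over $G$ of unit variance gives $\Sigma_{\rm ph}(W)\le\Sigma_{\rm ph}(X)$. $\square$

### S5.2 Proof of parts (b) and (c)

We determine the orthogonal complement of $\mathcal G$ by analytic continuation. The role of zeros is analogous to their role in reconstructing a signal from its phase (Hayes et al., 1980). The space $\mathcal G$ for a random vector contains the corresponding space for each coordinate, so it suffices to treat $p=1$.

Let $X>0$ have density $f$. Suppose that $\phi=\phi_X$ has no zeros in the closed upper half-plane. Let $\chi(X)\in L^2$ be real and orthogonal to $\mathcal G$, and put $H(z)=\mathrm E\{\chi(X)e^{izX}\}$. Orthogonality means that $\mathrm{Re}(H\bar\phi)=0$ on the real line. Thus $R=iH/\phi$ is real there, and it extends to an entire function by Schwarz reflection. For real $u$, we have $R(-u)=-\overline{R(u)}$, so $R$ is odd. By the Riemann–Lebesgue lemma, $H(z)\to0$ as $|z|\to\infty$ in the closed upper half-plane.

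For (b), writing $f(x)=\int_x^\infty|f'|$ gives

$$
-iz\,\phi(z)=\int_0^\infty(1-e^{izx})\,|f'(x)|\,dx .
$$

For $z\ne0$ with $\mathrm{Im}\,z\ge0$, the real part is positive, so $\phi$ has no zeros there. Restrict the integral for the real part to a compact interval on which $|f'|$ has positive integral. The Riemann–Lebesgue lemma then shows that $|z\phi(z)|$ is bounded away from zero for large $|z|$. Hence $R(z)=o(|z|)$. By Liouville's theorem $R$ is constant, and since it is odd it is zero. Thus $\chi(X)=0$, and $\Pi X=X$.

For (c), $\phi(z)=(1-iz)^{-k}$, so $R$ has polynomial growth and is an odd polynomial. As $b\to\infty$, the variables $(1+2b)^{k/2}e^{-bX}$ have unit norm in $L^2$ and tend to zero almost surely. They therefore tend to zero weakly. This gives $H(ib)=o(b^{-k/2})$, and hence $R(ib)=o(b^{k/2})$. The degree of $R$ is thus less than $k/2$.

If $k\le2$, then $R=0$ and $\mathrm{eff}(X)=1$. If $k>2$, consider $\chi_0(x)=f'(x)/f(x)=(k-1)/x-1$. It has $H(z)=-iz\phi(z)$, so $\chi_0(X)$ is orthogonal to $\mathcal G$. Direct calculation gives $\mathrm E\chi_0(X)^2=1/(k-2)$ and $\mathrm E\{X\chi_0(X)\}=-1$. Therefore

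$$
\Sigma_{\rm ph}(X)\le k-(k-2)=2 .
$$

If $2<k\le6$, then $R$ has degree at most one. In this case $\chi_0(X)$ spans the orthogonal complement of $\mathcal G$, and equality holds.

Finally, $2\{1-\psi_u(X)\}/u^2$ converges in $L^2$ to $(X-k)^2+k$ as $u\to0$. Hence $(X-k)^2\in\mathcal G$, and

$$
\mathrm{eff}(X)\ge\mathrm{corr}^2\{X,(X-k)^2\}=\frac{(2k)^2}{k(2k^2+6k)}=\frac2{k+3}. \qquad\square
$$
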